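# A Short Duality-Free Proof of the Optimal Rates for Stochastic Non-Smooth Decentralized Optimization over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic non-smooth convex and convex-concave problems whose terms are spread over a network with changing links. Divilkovskiy and Gasnikov showed that accuracy $\varepsilon$ is reached with $\mathcal O(\chi M/\sqrt{r\varepsilon})$ communications and $\mathcal O((M+\sigma)^2/(r\varepsilon))$ oracle calls in the strongly monotone case, and gave corresponding bounds in the monotone case. We give a short, self-contained proof of both results, for the same algorithm with the same step sizes. It needs no Lagrangian, no dual solution and no Lyapunov function for the error feedback. Instead, we write the multipliers of the algorithm explicitly as running sums and show that they impose a quadratic penalty on the disagreement between the nodes.

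## 1 Introduction

In decentralized optimization, $n$ nodes solve a common problem while each knows only its own part of the objective and talks only to its neighbors. Such problems arise in sensor networks, control and machine learning, where losses are often non-smooth, subgradients are noisy and links are unreliable.

For non-smooth convex problems on a fixed network, optimal methods were found by Scaman et al. (2018) and by Lan, Lee, and Zhou (2020). Kovalev et al. (2024) settled the deterministic convex case on time-varying networks. Divilkovskiy and Gasnikov (2026), cited below as [DG], carried that algorithm over to stochastic oracles and saddle point problems. Theirs is the only proof of this general result that we know. It bounds a primal-dual gap for a lifted problem, and it imports the estimate for the communication steps from Lemma 11 of Kovalev et al. (2024).

In this paper, we derive the upper bounds of [DG, Theorems 2 and 3] from two elementary lemmas. The first is the usual estimate for local subgradient steps. The second is a deterministic inequality for a linear recursion and does not involve the objective. No result of the earlier papers is assumed. Table 1 lists what changes.

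**Table 1: Comparison of the two proofs.**

| Task | [DG] | This paper |
|---|---|---|
| Consensus constraint | Six-argument Lagrangian gap; a dual solution is constructed and bounded | No dual problem; the running sums yield a penalty |
| Error feedback | Imported Lyapunov inequality | Explicit formula and a geometric series |
| Return to the original gap | Dual test points chosen from the output, then a second pass to bound the distance to the solution | One use of Young's inequality |
| Monotone case | Comparison of two saddle points | Completing a square |

## 2 Problem statement

For $r\ge0$, we study the problems

$$\min_{x\in\mathbb R^d}\Big[p(x)=\frac1n\sum_{i=1}^nf_i(x)+\frac r2\|x\|^2\Big],\tag{1}$$

$$\min_{\xi\in\mathbb R^{d_\xi}}\max_{\zeta\in\mathbb R^{d_\zeta}}\Big[p(\xi,\zeta)=\frac1n\sum_{i=1}^nf_i(\xi,\zeta)+\frac r2\|\xi\|^2-\frac r2\|\zeta\|^2\Big].\tag{2}$$

The case $r>0$ is called *strongly monotone* and the case $r=0$ *monotone*. Since (1) is (2) with $d_\zeta=0$, we treat only (2). We write $x=(\xi,\zeta)\in\mathcal H=\mathbb R^{d_\xi+d_\zeta}$.

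**Assumption 1 (Convexity-concavity).** Every $f_i:\mathcal H\to\mathbb R$ is convex in $\xi$ and concave in $\zeta$.

**Assumption 2 (Existence of solution).** The function $p$ has a saddle point $x^*=(\xi^*,\zeta^*)$ with $\|x^*\|\le R$, where $R>0$.

**Assumption 3 (Bounded operators).** For all $i$ and $x$, every element of $\mathbf T_i(x)=\partial_\xi f_i(x)\times(-\partial_\zeta f_i(x))$ has norm at most $M$.

**Definition 1 (Gap function).** Let $G(x)=p(\xi,\zeta^*)-p(\xi^*,\zeta)\ge0$. For problem (1), this is $p(x)-p(x^*)$.

Put $\phi_i(x)=f_i(\xi,\zeta^*)-f_i(\xi^*,\zeta)$ and $\phi=\frac1n\sum_i\phi_i$, so that

$$G(x)=\phi(x)+\tfrac r2\big(\|x\|^2-\|x^*\|^2\big).\tag{3}$$

Each $\phi_i$ is a sum of two convex $M$-Lipschitz functions and vanishes at $x^*$. Adding the subgradient inequalities for $f_i(\cdot,\zeta)$ and $-f_i(\xi,\cdot)$ gives

$$\phi_i(x)\le\langle g,x-x^*\rangle\qquad\text{for all }g\in\mathbf T_i(x).\tag{4}$$

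In particular, $\phi(0)\le M\|x^*\|$.

## 3 Stochastic decentralized setting

We use the network model of Kovalev et al. (2021, 2024) and [DG]. At time $\tau$ the links form a set $\mathcal E(\tau)$. In one communication round, the nodes apply a gossip matrix $\mathbf W(\tau)\in\mathbb R^{n\times n}$, which need not be symmetric.

**Assumption 4.** For every $\tau$, we have $\mathbf W(\tau)\mathbf 1=\mathbf W(\tau)^\top\mathbf 1=0$. Moreover, $\mathbf W(\tau)_{ij}=0$ whenever $i\ne j$ and $(j,i)\notin\mathcal E(\tau)$.

**Assumption 5.** For some $\chi\ge1$, we have $\|u-\mathbf W(\tau)u\|^2\le(1-1/\chi)\|u\|^2$ for all $\tau$ and all $u\perp\mathbf 1$.

We give $\mathcal H^n$ the *averaged* inner product $\langle u,u'\rangle=\frac1n\sum_i\langle u_i,u_i'\rangle$. A point $x\in\mathcal H$ is identified with $(x,\dots,x)$, which has the same norm. These points form the consensus space $\mathcal L$, and $\mathbf P$ denotes the orthogonal projection onto $\mathcal L^\perp$.

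Let $\mathbf W_k$ be the gossip matrix of iteration $k$, acting blockwise on $\mathcal H^n$. The analysis uses only the following consequences of Assumptions 4 and 5:

$$\mathbf W_k=\mathbf P\mathbf W_k\mathbf P,\qquad\|(\mathbf I-\mathbf W_k)u\|^2\le\|u\|^2-\tfrac1\chi\|\mathbf Pu\|^2\quad(u\in\mathcal H^n).\tag{5}$$

**Definition 2 (Stochastic decentralized oracle).** A call at $x\in\mathcal H^n$ returns $\tilde{\mathbf g}(x)=(\tilde{\mathbf g}_1(x_1),\dots,\tilde{\mathbf g}_n(x_n))$. Conditionally on the past, $\tilde{\mathbf g}_i(x_i)$ has a mean $\mathbf g_i\in\mathbf T_i(x_i)$ and satisfies $\mathbb E\|\tilde{\mathbf g}_i(x_i)-\mathbf g_i\|^2\le\sigma^2$.

## 4 The Algorithm and its centered form

Below is Algorithm 1 of [DG], with the parameter values from their Section B substituted. As in [DG], it is run with $\mu=r$ if $r>0$ and with $\mu=\varepsilon/R^2$ if $r=0$.

---

**Algorithm 1**

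**Parameters:** $\mu>0$ and integers $K,T\ge1$. Set $\rho=\mu/3$, $\delta=1/(10\chi^2)$ and $a_k=(k+3)/3$.

**Input:** $x^{-1}=x^0=\tilde x^0=y^0=\bar y^0=z^0=\bar z^0=m^0=0\in\mathcal H^n$.

**For** $k=0,\dots,K-1$:

1. $\underline y^k=a_k^{-1}y^k+(1-a_k^{-1})\bar y^k,\quad\underline z^k=a_k^{-1}z^k+(1-a_k^{-1})\bar z^k,\quad g^k=(\underline y^k+\underline z^k)/\rho$.
2. $y^{k+1}=y^k-\frac\rho4\big[a_k(g^k+x^k)+a_{k-1}(\tilde x^k-x^{k-1})\big]$.
3. $z^{k+1}=z^k-\rho\delta a_k\mathbf W_k(g^k+m^k),\quad m^{k+1}=\frac{a_k}{a_{k+1}}(\mathbf I-\mathbf W_k)(g^k+m^k)$.
4. $\bar y^{k+1}=\underline y^k+a_k^{-1}(y^{k+1}-y^k),\quad\bar z^{k+1}=\underline z^k-\frac\rho2\mathbf W_kg^k$.
5. Set $x^{k,0}=x^k$. For $t=0,\dots,T-1$, define $x^{k,t+1}$ by
$$x^{k,t+1}=x^{k,t}-\tfrac1{\rho a_kT}\big[\tilde{\mathbf g}(x^{k,t})+2\rho x^{k,t+1}-y^{k+1}+\rho a_k(x^{k,t+1}-x^k)\big].$$
6. $\tilde x^{k+1}=\frac1T\sum_{t=1}^Tx^{k,t},\quad x^{k+1}=\dfrac{a_kx^{k,T}+(a_k+2)\tilde x^{k+1}}{2a_k+2}$.

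**Output:** $x_o^K$, the mean of the $n$ blocks of $\frac1A\sum_ka_k\tilde x^{k+1}$, where $A=\sum_ka_k\ge K^2/6$.

---

Sums over $k$ always run from $0$ to $K-1$. The algorithm takes $K$ communication rounds and $KT$ oracle calls.

**Remark 1.** In [DG], the output is written as a weighted mean of the points $\bar x^{k+1}=a_k^{-1}\tilde x^{k+1}+(1-a_k^{-1})\bar x^k$. Summing $a_k\tilde x^{k+1}=a_k^2\bar x^{k+1}-(a_k^2-a_k)\bar x^k$ shows that it is the point above. We read their inner step size $1/(\tau_x^KT)$ as $1/(\tau_x^kT)$, the value used in their proofs.

We now move the solution to the origin. Subtract $x^*$ from every $x$-iterate, replace every $y$-iterate by $y/\rho+x^*$, and divide every $z$-iterate by $\rho$. *From now on the letters denote these new iterates*, while $g^k$, $m^k$ and the output $x_o^K$ keep their meaning. Put

$$q^k=a_k(\underline y^k+\underline z^k),\qquad s^k=\bar y^k+\bar z^k,\qquad\Delta^k=y^{k+1}-y^k,\qquad v^k=a_{k-1}(\tilde x^k-x^{k-1}).$$

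Then $x^0=-x^*$, $y^0=x^*$, $v^0=0$ and $q^k=a_k(g^k+x^*)$. Lines 1 and 4 become

$$q^k=y^k+z^k+(a_k-1)s^k,\qquad a_ks^{k+1}=q^k-\tfrac12\mathbf W_kq^k+\Delta^k.\tag{6}$$

Since $a_kx^k=a_k\tilde x^{k+1}-v^{k+1}$, line 2 becomes

$$4\Delta^k=v^{k+1}-v^k-(q^k+a_k\tilde x^{k+1}).\tag{7}$$

With $h^{k,t}=\big(\tilde{\mathbf g}(x^*+x^{k,t})+\mu x^*\big)/\rho$, line 5 becomes

$$a_kT(x^{k,t}-x^{k,t+1})=h^{k,t}+2x^{k,t+1}-y^{k+1}+a_k(x^{k,t+1}-x^k).\tag{8}$$

Line 6 is unchanged.

The error feedback in line 3 can be solved explicitly. For $e^k=a_km^k$, it reads

$$e^{k+1}=(\mathbf I-\mathbf W_k)(e^k+a_kg^k),\qquad z^{k+1}-z^k=\delta(e^{k+1}-e^k-a_kg^k).$$

Hence $e^k=\sum_{j<k}\Phi_{k,j}a_jg^j$, where $\Phi_{k,j}=(\mathbf I-\mathbf W_{k-1})\cdots(\mathbf I-\mathbf W_j)$. The map $\Phi_{k,j}-\mathbf I$ vanishes on $\mathcal L$, and $a_jg^j-\mathbf Pq^j\in\mathcal L$. Therefore

$$z^k=\delta\sum_{j<k}(\Phi_{k,j}-\mathbf I)\,\mathbf Pq^j\in\mathcal L^\perp.\tag{9}$$

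## 5 Optimal convergence rate

Assumptions 1–5 are in force from here on. The next three statements are Theorems 2 and 3 and Corollary 1 of [DG]. For the matching lower bounds, see Kovalev et al. (2024) and [DG].

**Theorem 1 (Strongly monotone case).** *Let $r>0$ and $\varepsilon>0$. For problems (1) and (2), Algorithm 1 reaches $\mathbb E\,G(x_o^K)\le\varepsilon$ with*

$$\mathcal O\Big(\frac{\chi M}{\sqrt{r\varepsilon}}\Big)\ \text{communications}\qquad\text{and}\qquad\mathcal O\Big(\frac{(M+\sigma)^2}{r\varepsilon}\Big)\ \text{oracle calls}.$$

**Theorem 2 (Monotone case).** *Let $r=0$ and $\varepsilon>0$. For problems (1) and (2), Algorithm 1 reaches $\mathbb E\,G(x_o^K)\le\varepsilon$ with*

$$\mathcal O\Big(\frac{\chi MR}{\varepsilon}\Big)\ \text{communications}\qquad\text{and}\qquad\mathcal O\Big(\frac{(M+\sigma)^2R^2}{\varepsilon^2}\Big)\ \text{oracle calls}.$$

**Corollary 1 (Different constants).** *If the regularizer in (2) is $\frac{r_\xi}2\|\xi\|^2-\frac{r_\zeta}2\|\zeta\|^2$ with $r_\xi,r_\zeta>0$, then the bounds of Theorem 1 hold with $1/r_\xi+1/r_\zeta$ in place of $1/r$.*

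**Remark 2.** Algorithm 1 calls the oracle at least once per round. Thus [DG] tacitly assume that the communication bound does not exceed the oracle bound, that is, $\chi M\sqrt{\mu\varepsilon}\le(M+\sigma)^2$. This holds for all small $\varepsilon$. We also cover the remaining range, by letting each $\mathbf W_k$ there consist of $\lceil\chi\rceil$ gossip rounds. This is the multi-consensus procedure, as used by Kovalev et al. (2021).

Both theorems follow from one bound on the function

$$G_\mu(x)=\phi(x)+\mu\langle x^*,x-x^*\rangle+\tfrac\mu3\|x-x^*\|^2.$$

**Proposition 1.** *If $\mu\|x^*\|\le M$, then for all $K,T\ge1$,*

$$\mathbb E\,G_\mu(x_o^K)\le\frac{1152\,\chi^2M^2}{\mu K^2}+\frac{9(5M+\sigma)^2}{\mu KT}.\tag{10}$$

*If also $\mu\varepsilon\le M^2$, then, with the convention of Remark 2, $\mathcal O(\chi M/\sqrt{\mu\varepsilon})$ communications and $\mathcal O((M+\sigma)^2/(\mu\varepsilon))$ oracle calls give $\mathbb E\,G_\mu(x_o^K)\le\varepsilon/4$.*

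The proofs are in Sections A–E. The idea is as follows. The local steps control the objective up to the term $\sum_ka_k\langle y^{k+1},\tilde x^{k+1}\rangle$. With exact averaging, one could take $y^{k+1}=-c\sum_{j\le k}a_j\mathbf P\tilde x^{j+1}$. Expanding a square would then bound this term by $-\frac c2\|\mathbf P\sum_ka_k\tilde x^{k+1}\|^2$. This quadratic penalty absorbs the cost of disagreement, which is only linear because the functions are Lipschitz. Lemma 2 shows that lines 1–4 produce such a penalty, with $c$ of order $\chi^{-2}$.

Several ingredients are known. Lemma 1 is the communication sliding estimate of Lan, Lee, and Zhou (2020), and corresponds to Lemmas 1 and 3 of [DG]. Steps 1 and 3 of Lemma 2 use Nesterov's (1983) estimate for a squared norm and the extrapolation argument of Chambolle and Pock (2011), both of which also underlie the analysis of Kovalev et al. (2024). Step 2 is in the spirit of the small-gain analysis of Nedić, Olshevsky, and Shi (2017). Reading infeasibility from an accumulated multiplier is classical (Nedić and Ozdaglar 2009). Studying the linear part of a method separately is standard in control theory (Lessard, Recht, and Packard 2016; Li, Antsaklis, and Lin 2026). Our contribution is the penalty inequality of Lemma 2, obtained through (9), which makes the primal-dual analysis unnecessary.

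## 6 Conclusion

We have proved the optimal rates for stochastic non-smooth convex and saddle point problems over time-varying networks without duality. The only comparison point is the deterministic vector $x^*$, so no bound in expectation has to be applied at a random test point.

The proof also explains the step size $\delta\asymp\chi^{-2}$: gossip removes a fraction $1/\chi$ of the disagreement in each round, while the error feedback remembers about $\chi$ rounds. The network enters only through Lemma 2, so extending that lemma is a natural route to other communication models.

## A Auxiliary lemmas

In Sections A and B we assume $\mu\|x^*\|\le M$ and use the centered iterates. For $u\in\mathcal H^n$, define

$$\Psi(u)=\frac1{\rho n}\sum_{i=1}^n\big[\phi_i(x^*+u_i)+\mu\langle x^*,u_i\rangle\big],\qquad L=\frac{3M}\rho,\qquad N=\frac{5M+\sigma}\rho.$$

The function $\Psi$ is convex and $L$-Lipschitz. The iterates are affine functions of the oracle answers, hence square integrable. By (4), Definition 2 and Minkowski's inequality,

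$$\mathbb E\big[\Psi(x^{k,t})-\langle h^{k,t},x^{k,t}\rangle\big]\le0,\qquad\mathbb E\big(L+\|h^{k,t}\|\big)^2\le N^2.\tag{S1}$$

**Lemma 1 (Local steps).**

$$\mathbb E\sum_k\Big[a_k\big(\Psi(\tilde x^{k+1})+\|\tilde x^{k+1}\|^2-\langle y^{k+1},\tilde x^{k+1}\rangle\big)+\tfrac12\|v^{k+1}\|^2\Big]\le\|x^*\|^2+\frac{KN^2}{2T}.$$

*Proof.* Fix $k$ and abbreviate $a=a_k$, $u^t=x^{k,t}$, $h^t=h^{k,t}$ and $\tilde x=\tilde x^{k+1}$. Consider the convex quadratic

$$Q(u)=2\|u\|^2-\langle y^{k+1},u\rangle+a\langle u-x^k,u\rangle.$$

Taking the inner product of (8) with $u^{t+1}$ gives

$$\langle h^t,u^{t+1}\rangle+Q(u^{t+1})=\tfrac{aT}2\big(\|u^t\|^2-\|u^{t+1}\|^2-\|u^{t+1}-u^t\|^2\big).$$

The function $\Psi-\langle h^t,\cdot\rangle$ is $(L+\|h^t\|)$-Lipschitz. Hence (S1) and Young's inequality give

$$\mathbb E\big[\Psi(u^{t+1})-\langle h^t,u^{t+1}\rangle\big]\le\tfrac{N^2}{2aT}+\tfrac{aT}2\,\mathbb E\|u^{t+1}-u^t\|^2.$$

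Add the last two displays in expectation and average over $t$. By convexity of $\Psi+Q$,

$$\mathbb E\big[\Psi(\tilde x)+Q(\tilde x)\big]\le\tfrac a2\,\mathbb E\big[\|x^k\|^2-\|u^T\|^2\big]+\tfrac{N^2}{2aT}.$$

Here

$$Q(\tilde x)=\|\tilde x\|^2-\langle y^{k+1},\tilde x\rangle+\tfrac1{2a}\|v^{k+1}\|^2+\tfrac{a+2}2\|\tilde x\|^2-\tfrac a2\|x^k\|^2,$$

and line 6 implies $\frac{a+2}2\|\tilde x\|^2+\frac a2\|u^T\|^2\ge(a+1)\|x^{k+1}\|^2$. Now multiply by $a$ and use $a_k(a_k+1)\ge a_{k+1}^2$. The $k$-th summand in the lemma then has expectation at most

$$a_k^2\,\mathbb E\|x^k\|^2-a_{k+1}^2\,\mathbb E\|x^{k+1}\|^2+\tfrac{N^2}{2T}.$$

Summing over $k$ proves the claim, since $a_0=1$ and $x^0=-x^*$. $\square$

**Lemma 2 (The multipliers penalize disagreement).** *Let $X=\sum_ka_k\tilde x^{k+1}$. For every realization of the oracle,*

$$\sum_ka_k\langle y^{k+1},\tilde x^{k+1}\rangle\le2\|x^*\|^2+\frac14\sum_k\|v^{k+1}\|^2-\frac{\|\mathbf PX\|^2}{28\chi^2}.$$

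*Proof.* Put $S=\sum_k\|\mathbf Pq^k\|^2$ and $Z=\sum_k\mathbf Pq^k$.

*Step 1: gossip.* By (6), $a_ks^{k+1}$ is the midpoint of $(\mathbf I-\mathbf W_k)q^k$ and $q^k+2\Delta^k$. Convexity of the squared norm and (5) give

$$\|a_ks^{k+1}\|^2\le\|q^k\|^2+2\langle q^k,\Delta^k\rangle+2\|\Delta^k\|^2-\tfrac1{2\chi}\|\mathbf Pq^k\|^2.$$

Also by (6),

$$\|(a_k-1)s^k\|^2=\|q^k-y^k-z^k\|^2\ge\|q^k\|^2-2\langle q^k,y^k+z^k\rangle.$$

Subtract the second inequality from the first and sum over $k$. The resulting left side is nonnegative, because $a_0=1$ and $0\le a_{k+1}-1\le a_k$. Thus

$$\frac S{4\chi}\le\sum_k\langle q^k,z^k\rangle+\sum_k\big[\langle q^k,y^{k+1}\rangle+\|\Delta^k\|^2\big].\tag{S2}$$

*Step 2: $z$ is a running sum.* By (9), with both sums over pairs $0\le j<k<K$,

$$\sum_k\langle q^k,z^k\rangle=\delta\sum_{j<k}\langle\mathbf Pq^k,\Phi_{k,j}\mathbf Pq^j\rangle-\delta\sum_{j<k}\langle\mathbf Pq^k,\mathbf Pq^j\rangle.$$

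The second sum on the right equals $\frac12(\|Z\|^2-S)$. By (5), the norm of $\Phi_{k,j}$ on $\mathcal L^\perp$ is at most $\theta^{k-j}$, where $\theta=1-\frac1{2\chi}$. So the first sum is at most

$$\sum_{j<k}\theta^{k-j}\,\frac{\|\mathbf Pq^k\|^2+\|\mathbf Pq^j\|^2}2\le\frac{\theta}{1-\theta}\,S=(2\chi-1)S.$$

Hence $\sum_k\langle q^k,z^k\rangle\le2\chi\delta S-\frac\delta2\|Z\|^2$. Since $2\chi\delta=\frac1{5\chi}\le\frac1{4\chi}$, inequality (S2) yields

$$\frac{\|Z\|^2}{20\chi^2}\le\sum_k\big[\langle q^k,y^{k+1}\rangle+\|\Delta^k\|^2\big].\tag{S3}$$

*Step 3: $y$ is a running sum.* Let $b^k=q^k+a_k\tilde x^{k+1}$ and $w^k=4x^*-\sum_{j<k}b^j$. Summing (7) gives $4y^{k+1}=w^{k+1}+v^{k+1}$. Since $w^k=w^{k+1}+b^k$,

$$8\langle b^k,y^{k+1}\rangle=\|w^k\|^2-\|w^{k+1}\|^2+\|v^{k+1}\|^2-\|v^{k+1}-b^k\|^2.$$

Equation (7) also gives $8\|\Delta^k\|^2\le\|v^{k+1}-b^k\|^2+\|v^k\|^2$. Add these two relations and sum over $k$, using $v^0=0$:

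$$\sum_k\big[\langle b^k,y^{k+1}\rangle+\|\Delta^k\|^2\big]\le2\|x^*\|^2-\frac{\|w^K\|^2}8+\frac14\sum_k\|v^{k+1}\|^2.$$

Combining this with (S3), we obtain

$$\sum_ka_k\langle y^{k+1},\tilde x^{k+1}\rangle\le2\|x^*\|^2+\frac14\sum_k\|v^{k+1}\|^2-\Big(\frac{\|w^K\|^2}8+\frac{\|Z\|^2}{20\chi^2}\Big).$$

Finally, $\mathbf Px^*=0$, so $\mathbf PX=-\mathbf Pw^K-Z$. By the Cauchy–Schwarz inequality,

$$\|\mathbf PX\|^2\le\big(\|w^K\|+\|Z\|\big)^2\le(8+20\chi^2)\Big(\frac{\|w^K\|^2}8+\frac{\|Z\|^2}{20\chi^2}\Big).$$

The lemma follows because $8+20\chi^2\le28\chi^2$. $\square$

## B Proof of Proposition 1

Let $u=x_o^K-x^*=(X-\mathbf PX)/A$, so that $G_\mu(x_o^K)=\rho\big(\Psi(u)+\|u\|^2\big)$. We have $\|u\|\le\|X/A\|$ and $\Psi(u)\le\Psi(X/A)+L\|\mathbf PX\|/A$. By convexity,

$$\frac A\rho\,G_\mu(x_o^K)\le\sum_ka_k\big(\Psi(\tilde x^{k+1})+\|\tilde x^{k+1}\|^2\big)+L\|\mathbf PX\|.$$

Young's inequality gives $L\|\mathbf PX\|\le7\chi^2L^2+\|\mathbf PX\|^2/(28\chi^2)$. Taking expectations and applying Lemmas 1 and 2, we get

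$$\frac A\rho\,\mathbb E\,G_\mu(x_o^K)\le3\|x^*\|^2+7\chi^2L^2+\frac{KN^2}{2T}\le\frac{64\chi^2M^2}{\rho^2}+\frac{K(5M+\sigma)^2}{2\rho^2T}.$$

Since $A\ge K^2/6$ and $\rho=\mu/3$, this proves (10).

Now let $\mu\varepsilon\le M^2$. Each term of (10) is at most $\varepsilon/8$ for

$$K=\Big\lceil\frac{96\chi M}{\sqrt{\mu\varepsilon}}\Big\rceil,\qquad T=\Big\lceil\frac{72(5M+\sigma)^2}{\mu\varepsilon K}\Big\rceil.$$

Then $K\le97\chi M/\sqrt{\mu\varepsilon}$ and $KT\le72(5M+\sigma)^2/(\mu\varepsilon)+K$. These are the claimed counts whenever $\chi M\sqrt{\mu\varepsilon}\le(M+\sigma)^2$.

Otherwise, let $\mathbf I-\mathbf W_k$ be the product of the matrices $\mathbf I-\mathbf W(\tau)$ over $\lceil\chi\rceil$ consecutive rounds. Since $(1-1/\chi)^{\lceil\chi\rceil}\le\frac12$, property (5) holds with $2$ in place of $\chi$. Run the algorithm with this value. Then $K=\mathcal O(M/\sqrt{\mu\varepsilon})$, which is also $\mathcal O(M^2/(\mu\varepsilon))$. The $\lceil\chi\rceil K$ rounds and $KT$ oracle calls again satisfy the claimed bounds. $\square$

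## C Proof of Theorem 1

Take $\mu=r$ and put $\ell(x)=\phi(x)+r\langle x^*,x-x^*\rangle$. By (3),

$$G(x)=\ell(x)+\tfrac r2\|x-x^*\|^2,\qquad G_r(x)=\ell(x)+\tfrac r3\|x-x^*\|^2.$$

The function $\ell$ is convex and $\ell(x^*)=0$. So for $0<t\le1$,

$$0\le G\big(x^*+t(x-x^*)\big)\le t\,\ell(x)+\tfrac r2t^2\|x-x^*\|^2.$$

Dividing by $t$ and letting $t\to0$ shows that $\ell\ge0$. Consequently $G\le\frac32G_r$. Moreover, $0\le\ell(0)\le M\|x^*\|-r\|x^*\|^2$, so $r\|x^*\|\le M$.

If $r\varepsilon\le M^2$, the theorem now follows from Proposition 1. Otherwise the starting point already suffices, since $G(0)\le\phi(0)\le M^2/r<\varepsilon$. $\square$

## D Proof of Theorem 2

Here $G=\phi$. If $\varepsilon>MR$, the starting point suffices, since $\phi(0)\le MR$. Otherwise $\mu=\varepsilon/R^2$ satisfies $\mu\|x^*\|\le M$ and $\mu\varepsilon\le M^2$. Completing the square,

$$G(x)=G_\mu(x)-\tfrac\mu3\big\|x+\tfrac12x^*\big\|^2+\tfrac{3\mu}4\|x^*\|^2\le G_\mu(x)+\tfrac34\varepsilon.$$

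Proposition 1, with $\mu\varepsilon=\varepsilon^2/R^2$, gives the theorem. $\square$

## E Proof of Corollary 1

As in [DG], pass to the variables $(\sqrt{r_\xi}\,\xi,\sqrt{r_\zeta}\,\zeta)$. This gives problem (2) with $r=1$ and preserves the gap. The constants $M$ and $\sigma$ are multiplied by at most $\sqrt{1/r_\xi+1/r_\zeta}$. It remains to apply Theorem 1. $\square$
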